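# Robust Best Point Selection: A Short Proof of Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database can learn which points a user likes by asking for pairwise comparisons, but some answers may be persistently wrong. For $n$ candidate points, error rate $\theta$ and return size $l=O(\sqrt n)$, Chen and Wong showed that their algorithm *FindCycles* asks $O(l/\theta+n)$ questions in expectation, and that this is asymptotically optimal for their stopping condition. We give a short, self-contained proof for the unmodified algorithm. The upper bound reduces to Chebyshev's inequality for one binomial random variable, and it no longer needs $l=O(\sqrt n)$. Both terms of the lower bound follow from one counting inequality.

## 1 INTRODUCTION

A user searching a large table of apartments can rarely say how much weight rent should carry against floor area. It is easier to look at two apartments and pick one. An interactive system asks such questions until it can offer a short list. If the user misjudges a pair and would misjudge it again, repeating the question does not help, and the system has to tolerate the error.

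Chen and Wong [3] handle this by keeping every point that could be the best one if at most $k$ answers were wrong, where $k$ is about $l/2$. Discarding points by making each lose $k+1$ comparisons takes about $kn$ questions. Their algorithm *FC* (*FindCycles*) first compares all pairs in a small sample, in order to find cyclic answers. Once $k$ disjoint cycles have appeared, one further loss discards a point. Their main theorem [3, Theorem 2] bounds the expected number of questions by $O(l/\theta+n)$, and their lower bound [3, Theorem 1] makes this optimal.

The difficulty is to show that the sample contains enough disjoint cycles. The proof in [3] first bounds the number of errors. It then attaches a triangle to each error by summing over the rank distance between its two points, and uses a second such sum to account for triangles that collide. These triangles depend on the errors and on one another.

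We instead fix, *before seeing any answer*, a family of four-point blocks in which no two blocks share a pair. Cycles in different blocks are then disjoint and occur independently, so there are no collisions to estimate. The block size is dictated by the budget of *FC*, which may allow only about $3k$ errors. With three-point blocks, about a third of these errors would give cycles, which leaves no margin. Our blocks cover about three quarters of the pairs, and a lone error gives a cycle on half of the pairs of a block. This suggests $3k\cdot\frac34\cdot\frac12=\frac98k$ cycles, and the surplus is what the proof uses.

**Contributions.** Firstly, we prove the main theorem of [3] from the definitions, for every return size $l$. Secondly, we prove an explicit lower bound by an argument that does not involve cycles. Lastly, we make explicit two conditions on $\theta$ that the proofs in [3] rely on, and show that neither can be dropped.

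**Organizations.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm and both bounds, and Section 5 concludes. The complete proofs are in Appendix A.

## 2 RELATED WORK

Best point selection was studied under random errors in [2] and under persistent errors in [3]. Our numbering and comparisons refer to the 23-page manuscript version of [3], whose appendix contains the only detailed argument for these bounds that we know. From [3] we take the framework, the algorithm, the hard dataset, the counting behind Lemma 1, and the observation that disjoint cycles make confidence regions empty. Whatever we use is proved again here.

In the literature on searching with lies, Ravikumar, Ganesan and Lakshmanan [9] determined the cost of finding a maximum by counting losses. Dang and Huang [4] obtained a lower bound for output size $2k+1$, with $k$ corrupted elements, by promoting an element with few losses to the top. Our lower bound combines this promotion argument with the computation behind Wald's identity [10]. The argument in [3, Lemma 8] instead assumes that a digraph without $i+1$ arc-disjoint cycles can be made acyclic by deleting $i$ arcs. This can fail even for tournaments [6], and we do not use it.

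The answers of the user form a transitive tournament with randomly reversed arcs, a model studied in [7, 8]. Our blocks come from the classical pair of orthogonal Latin squares of odd order, which goes back to Euler [5]. Designs have also appeared before in work on cycle packing in tournaments (e.g., [1]).

Compared with [3], the new step is to use a fixed design in place of triangles chosen after the errors are known.

## 3 PROBLEM DEFINITION

The input is a set $D$ of $n$ distinct points in $[0,1]^d$. In [3] these are the upper hull vertices of the database, but we do not need this. The user has an unknown non-negative *utility vector* $u^*$ whose coordinates sum to 1. The *utilities* $u^*\cdot p$ of the points $p\in D$ are distinct.

In each *round*, two points are displayed and the user selects one. If $p$ is selected over $q$, we write $p\succ q$ and say that $q$ *loses*. This answer is an *error* if $u^*\cdot p<u^*\cdot q$. Errors are *persistent*: each pair has one answer, which we regard as fixed in advance, and no pair is asked twice. Each answer is an error with probability $\theta\in(0,\frac12)$, independently of the other answers and of the random choices of the algorithm.

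Although [3] calls $\theta$ an upper bound on the error rate, its analysis of *FC* treats $\theta$ as the exact rate: it takes the mean number of errors in $3k/\theta$ rounds to be $3k$. We do the same. Section 4.3 shows that the theorem is false otherwise.

Given a return size $l\ge1$, let $k=\lfloor (l-1)/2\rfloor$, so that $2k+1\le l\le 2k+2$. We denote the number of rounds by $T$. All constants hidden in asymptotic notation are absolute.

**Problem 1.** *Given $n$, $l$ and $\theta$, how many rounds are needed in expectation to reach the stopping condition of [3] (Section 4.2) with a non-empty output?*

## 4 THE *FINDCYCLES* ALGORITHM

Section 4.1 summarizes the geometry by one number per point. Section 4.2 gives the stopping condition and the lower bound, and Section 4.3 analyzes *FC*.

### 4.1 Preliminaries

Let $U$ be the set of utility vectors that give distinct utilities to the points of $D$. The *partition* $P_p$ consists of the vectors in $U$ that rank $p$ first. Let $v(u)$ be the number of answers received so far that $u$ contradicts. The *$i$-th confidence region* is
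$$R^i=\{u\in U: v(u)\le i\}.$$

In [3], vectors with ties are also allowed. There, partitions and confidence regions are given by strict inequalities and are thus open in the simplex. Since the vectors with ties are nowhere dense, omitting them does not affect whether $R^i$ or $R^i\cap P_p$ is empty.

**Definition 1.** *The **level** of a point $p$ is $\lambda(p)=\min_{u\in P_p}v(u)$, or $\infty$ if $P_p=\emptyset$.*

The partitions cover $U$, so $R^{j-1}=\emptyset$ exactly when all levels are at least $j$. An answer $p\succ q$ is contradicted by every vector of $P_q$ and by no vector of $P_p$, which gives the following.

**Observation 1.** *An answer $p\succ q$ increases $\lambda(q)$ by 1, leaves $\lambda(p)$ unchanged, and increases every other level by 0 or 1.*

### 4.2 Algorithm Framework

A point $p$ *remains* if $P_p$ meets $R^k$, that is, if $\lambda(p)\le k$. Otherwise it is *discarded*.

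**Stopping Condition.** As soon as at most $l$ points remain, the interaction ends and these points are returned.

**Lemma 1.** *(1) While more than $l$ points remain, some two of them have not been compared. (2) If all levels are at least $j$, where $0\le j\le k$, then any strategy that compares only remaining points stops within $(k+1-j)n$ further rounds.*

*Proof sketch.* Each loss raises the level of the loser, and a point is discarded when its level exceeds $k$. Both parts follow by counting losses (Section A.1). □

**Theorem 1.** *Let $l<n$. There is a dataset of $n$ points on which every strategy that always stops with a non-empty output satisfies*
$$\mathbb E[T]\ \ge\ \max\left\{\,n-l,\ \frac{k+1}{\theta+1/(n-l)}\right\}.$$
*This also holds if $\theta\ge0$ is only an upper bound on the error probabilities. In particular, $\mathbb E[T]=\Omega(l/\theta+n)$ when $l\le n/2$ and $\theta\ge1/n$.*

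*Proof sketch.* On the standard basis vectors, every ranking is possible. Moving $p$ to the top of a ranking adds at most one contradiction per loss of $p$. We sum this inequality over the discarded points (Section A.2). □

### 4.3 The *FC* Algorithm

Let $N=\max\{\binom k2,\,3k/\theta\}$. The algorithm of Chen and Wong checks the stopping condition throughout and has two stages.

- **Stage 1.** Take the points of $D$ in random order, and compare each with all earlier ones. The stage ends when (1) a point has been fully processed and at least $N$ questions have been asked, or (2) $R^{k-1}=\emptyset$. For $k=0$ the stage is empty.
- **Stage 2.** Repeatedly compare two remaining points that have not yet been compared. Our analysis allows any rule for choosing them.

By Lemma 1(1), Stage 2 always has a question available, and the stopping condition holds if Stage 1 exhausts $D$. The next lemma is the only probabilistic step in the analysis.

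**Lemma 2.** *Let $k\ge1$ and $\rho=3\theta(1-\theta)^5$, and let $s$ be an odd positive integer with $\rho s^2\ge1.1k$. If all pairs in a fixed set of $4s$ points are compared, then $R^{k-1}=\emptyset$ with probability at least $1-110/k$.*

*Proof sketch.* The tuples $(x,y,x+y,x-y)$ over $\mathbb Z_s$ give $s^2$ blocks, no two sharing a pair. Independently, each block contains a cycle with probability at least $\rho$. Chebyshev's inequality then applies (Section A.3). □

**Theorem 2.** *For every dataset of size $n$, every return size $l\ge1$ and every error rate $\theta\in(0,\frac12)$, FC returns a non-empty set of at most $l$ points, and $\mathbb E[T]=O(l/\theta+n)$.*

*Proof sketch.* For large $k$, the sample of Lemma 2 fits within the budget of Stage 1. With probability $1-O(1/k)$, the two stages therefore take $O(k/\theta)$ and at most $n$ rounds. The worst case is only $O(k)$ times as expensive (Section A.4). □

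**Corollary 1.** *For $l\le n/2$ and $\theta\ge1/n$, the expected number of rounds of FC on a worst-case dataset is $\Theta(l/\theta+n)$, which is optimal for Problem 1 up to a constant factor.*

We close with the two conditions on $\theta$.

Firstly, Theorem 2 is false if $\theta$ is only an upper bound. A user who never errs has error rate at most $1/4$. For this user, Theorem 1 with $\theta=0$ forces $(k+1)(n-l)$ rounds. When $l=\lfloor\sqrt n\rfloor$, this is $\Theta(n^{3/2})$ rather than $O(n)$.

Secondly, a lower bound of $\Omega(l/\theta)$ requires $\theta=\Omega(1/n)$, because $(k+1)n$ rounds always suffice by Lemma 1. The proof in [3] uses this condition implicitly when it compares $ln$ with $l/\theta+n$. It also requires a non-empty output, as we do.

## 5 CONCLUSION

We proved the optimal round complexity of *FC* using a fixed family of four-point blocks for the upper bound and a count of losses for the lower bound. The argument removes the restriction $l=O(\sqrt n)$. The constant in our upper bound is large, and we neither use nor recover the numerical estimate of $k-13$ expected cycles in [3, Lemma 5]. The hard dataset has dimension $n$, as in [3], so the lower bound does not address fixed dimension.

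## A RELATED PROOFS

### A.1 Proof of Lemma 1

(1) Suppose that $r>l$ points remain, so $r\ge2k+2$. By Observation 1, each has lost at most $k$ times. Hence at most $kr<\binom r2$ of their pairs have been compared.

(2) Each round raises the level of a remaining point. Levels never decrease, so this can happen to a given point at most $k+1-j$ times. □

### A.2 Proof of Theorem 1

Let $D$ be the standard basis of $\mathbb R^n$. The utilities are then the coordinates of $u$, so every ranking of $D$ is induced by some $u\in U$.

Consider the moment at which the strategy stops. Let $L(p)$ be the number of losses of $p$, and let $b=\min_{u\in U}v(u)$. Take a ranking that contradicts $b$ answers and move $p$ to the top. Only answers in which $p$ lost can become contradicted, so $\lambda(p)\le b+L(p)$. At least $n-l$ points have $\lambda(p)\ge k+1$, and therefore
$$T=\sum_{p\in D}L(p)\ \ge\ (n-l)(k+1-b).\tag{1}$$

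Since the output is non-empty, $b\le k$, and (1) gives $T\ge n-l$.

Also, $b\le v(u^*)$, which is the number of errors made. Each round asks a new pair, so its answer is an error with probability at most $\theta$, given the past. Thus
$$\mathbb E[b]\le\sum_{t\ge1}\theta\Pr(T\ge t)=\theta\,\mathbb E[T].$$
Taking expectations in (1) gives $\mathbb E[T]\ge(n-l)(k+1-\theta\,\mathbb E[T])$, which rearranges to the second bound.

If $l\le n/2$ and $\theta\ge1/n$, the two bounds are at least $n/2$ and $l/(6\theta)$, respectively. □

### A.3 Proof of Lemma 2

Label the points by $\{1,2,3,4\}\times\mathbb Z_s$. For each $x,y\in\mathbb Z_s$, form the *block*
$$\{(1,x),\ (2,y),\ (3,x+y),\ (4,x-y)\}.$$
Since $s$ is odd, any two of $x$, $y$, $x+y$, $x-y$ determine $(x,y)$. Hence no pair of points lies in two blocks.

Name the points of a block $a,b,c,d$ in decreasing order of true utility. Call the block *good* if exactly one of its six answers is an error, and this error is on $ac$, $bd$ or $ad$. This has probability $\rho$. A good block contains the cycle
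$$a\succ b\succ c\succ a,\qquad b\succ c\succ d\succ b,\qquad\text{or}\qquad a\succ b\succ d\succ a,$$
respectively, so every $u\in U$ contradicts one of its answers.

Let $Z$ be the number of good blocks. As the blocks share no pair, $v(u)\ge Z$ for all $u\in U$, and $Z$ is binomial with mean $\mu=\rho s^2\ge1.1k$. Since $\operatorname{Var}Z\le\mu$ and $\mu-k\ge\mu/11$, Chebyshev's inequality gives
$$\Pr(R^{k-1}\ne\emptyset)\le\Pr(Z<k)\le\frac{\mu}{(\mu/11)^2}\le\frac{110}{k}.\qquad\square$$

### A.4 Proof of Theorem 2

**The output.** At most $l$ points are returned, by the stopping condition. Initially some point has level 0. Before each round of Stage 1 some level is at most $k-1$, and in Stage 2 the selected point keeps its level. By Observation 1, some point therefore always remains.

**The worst case.** For $k=0$, Lemma 1 gives $T\le n$, so let $k\ge1$. Let $m$ be the least positive integer with $\binom m2\ge N$. Condition (1) of Stage 1 first holds when the $m$-th point has been processed. We have $m\ge4$, so $\binom m2\le2\binom{m-1}2<2N$. Applying Lemma 1 with $j=0$ to Stage 2, we always have
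$$T\le 2N+(k+1)n.\tag{2}$$
This proves the theorem for bounded $k$, so we may assume that $k$ exceeds a suitable absolute constant.

**The sample fits.** Let $s$ be the least odd positive integer with $\rho s^2\ge1.1k$. Then $s\ge3$ and $\rho(s-2)^2<1.1k$. By convexity, $(1-\theta)^{-5}\le1+62\theta$ on $[0,\frac12]$. Using $m^2\ge6k/\theta$ and $m\ge k$, we obtain
$$(4s-8)^2\ <\ \frac{17.6\,k}{\rho}\ \le\ 5.9\,k\left(\frac1\theta+62\right)\ \le\ \left(\frac{5.9}{6}+\frac{366}{k}\right)m^2 .$$
It follows that $s^2=O(k/\theta)$. Since $5.9/6<1$ and $m\ge k$, it also follows that $4s\le m$ for all sufficiently large $k$, uniformly in $\theta$.

**The expectation.** If $n<4s$, then $T\le\binom n2\le8s^2=O(k/\theta)$. Otherwise, condition on the random order of the points, which is independent of the answers. Stage 1 begins with the pairs among the first $4s$ points. As $4s\le m$, Condition (1) cannot end the stage before all these pairs are asked.

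By Lemma 2, with probability at least $1-110/k$, the answers fixed for these pairs make $R^{k-1}$ empty. In that event, within $\binom{4s}2\le8s^2$ rounds, either *FC* stops or Stage 1 ends with all levels at least $k$. Stage 2 then takes at most $n$ rounds, by Lemma 1 with $j=k$. Using (2) outside this event, and $N/k\le k+3/\theta$, we conclude that
$$\mathbb E[T]\ \le\ 8s^2+n+\frac{110}{k}\bigl(2N+(k+1)n\bigr)\ =\ O\!\left(\frac l\theta+n\right).\qquad\square$$
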